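\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Ev}{\mathcal E}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}
\title{Newton random directions stochastic approximation\\ without an invertible Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simulation optimization when the Hessian at the minimizer may be singular. The Newton random directions scheme (2RDSA) of Prashanth, Bhatnagar, Fu and Marcus takes three measurements per iteration and is asymptotically normal at rate $n^{-1/3}$, provided that this Hessian is invertible. We remove that hypothesis. Let the objective be $p$ times differentiable and grow at least like $\|x-x^*\|^q$ for some unknown $q\le p$. We give a Newton scheme that takes one measurement per iteration, plus $O(\sqrt n)$ pilot measurements in total, and is asymptotically normal at rate $n^{-(p-k)/(2p)}$. The integer $k\le q-1$ describes the singularity, is learned by the algorithm, and equals one exactly when the Hessian is invertible. For a smooth objective the exponent therefore approaches $1/2$ at every minimum of finite order, whereas the known exponents under growth of order $q$ are at most $1/(2q-2)$, even with noisy gradients. Our bound is locally uniform over objectives with the same type of singularity. We prove a matching lower bound under a condition that holds, in particular, whenever the Hessian has nullity at most two.
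\end{abstract}

\section{Introduction}

The performance of a complex system can often be observed only by simulation. Tuning the system then amounts to the problem
\begin{equation}
\text{find } x^*=\arg\min_x f(x),\qquad x\in\R^N,
\end{equation}
where only noisy measurements of $f$ are available. Stochastic approximation solves it by following estimated gradients. The finite differences of Kiefer and Wolfowitz \cite{kw} cost $2N$ measurements per estimate. Random directions stochastic approximation (RDSA) \cite{kc} and the simultaneous perturbation method \cite{spall92} cost two.

Newton variants also maintain a Hessian estimate $\overline H_n$ and iterate
\begin{equation}\label{eq:newton}
x_{n+1}=x_n-a_n\overline H_n^{-1}\widehat\nabla f(x_n).
\end{equation}
Spall's 2SPSA \cite{spall00} takes four measurements per iteration, and Bhatnagar \cite{bhat} gave Hessian estimates that take between one and four. Prashanth, Bhatnagar, Fu and Marcus \cite{pbfm} introduced 2RDSA, which takes three. Their main theorem assumes that $f$ is four times differentiable and that $\nabla^2f(x^*)^{-1}$ exists. With the best tuning, it shows that $n^{1/3}(x_n-x^*)$ is asymptotically normal. Pachal et al.\ \cite{pachal} have recently reduced the bias of the Hessian estimate by taking more measurements.

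Smoothness permits faster rates \cite{fabian}. With $p$ derivatives the optimal rate is $n^{-(p-1)/(2p)}$ \cite{pt}, and Dippon \cite{dippon} proved asymptotic normality at this rate for randomized gradient estimates. The dependence on $N$ was studied in \cite{bp,acpt,yu} and has now been determined \cite{zhang,loginov}. As bounds on $\|x_n-x^*\|$, all these results need $f$ to grow quadratically at $x^*$.

Without quadratic growth the known rates are much slower. A gradient error $\epsilon$ displaces the minimizer of $x^q$ by about $\epsilon^{1/(q-1)}$. Solving an optimally estimated gradient equation thus gives the exponent $(p-1)/(2p(q-1))$. Even with noisy gradients, the minimax exponent for convex functions with growth of order $q$ is $1/(2q-2)$ \cite{rs}. See \cite{ybr} for the corresponding root-finding problem, and \cite{wbs} for local minimax rates in function value.

Our aim is to show that, on any given smooth objective with a minimum of finite order, most of this loss can be avoided. A singular Hessian supplies further equations for $x^*$, because its minors vanish there. Appending such equations until the root becomes regular is called deflation in numerical analysis \cite{owm,lvz,hw}. The version we use is the Thom--Boardman construction of singularity theory \cite{boardman,mather}. In parametric estimation, Lee and Liao \cite{ll} and Sentana \cite{sentana} use a rank deficiency of known form in a similar way. Akhavan, Louati and Tsybakov \cite{alt} minimize a prescribed partial derivative from noisy function values. In our problem neither the order nor the directions of the degeneracy are known. To our knowledge, the last entry of Table~\ref{tab} and the accompanying limit law are new.

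\begin{table}[h]
\centering
\caption{Exponent $e$ in the error $\|x_n-x^*\|\approx n^{-e}$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Invertible Hessian & Growth of order $q>2$\\\hline
2RDSA \cite{pbfm} & $\frac13$ & not covered\\
Kernel gradient search \cite{pt,dippon} & $\frac{p-1}{2p}$ & not covered\\
Root of an estimated gradient & $\frac{p-1}{2p}$ & $\frac{p-1}{2p(q-1)}$\\
Noisy gradients, worst case \cite{rs} & $\frac12$ & $\frac1{2(q-1)}$\\
This paper & $\frac{p-1}{2p}$ & $\frac{p-k}{2p}\ge\frac12-\frac{q-1}{2p}$
\end{tabular}
\end{table}

Our contributions are as follows.

\paragraph{Deflated Newton method}
We propose deflated RDSA (DRDSA). An iteration draws $N$ uniform variates and takes one measurement. The scheme learns the type of the singularity and applies a stochastic Newton step to the deflated equations. When the Hessian is invertible, this step is \eqref{eq:newton}.

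\paragraph{Convergence and rates}
We prove strong convergence and a central limit theorem at rate $n^{-(p-k)/(2p)}$, with mean zero and an explicit nonzero covariance (Theorems~\ref{thm:as} and~\ref{thm:clt}). No convexity is assumed.

\paragraph{Optimality}
Under a condition that covers every Hessian of nullity at most two, the rate is locally minimax among objectives of the same type (Theorem~\ref{thm:opt}). For $p>q>2$, no algorithm can attain such rates uniformly across types (Remark~\ref{rem:types}), so there is no conflict with the known lower bounds.

\medskip
Section~\ref{sec:defl} describes the deflated equations. Section~\ref{sec:alg} gives the algorithm and its asymptotic theory. Section~\ref{sec:ex} works out examples and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Deflating the optimality condition}\label{sec:defl}

\subsection{Deflated equations}

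Write $\D^jf(x)=(\partial^\alpha f(x))_{1\le|\alpha|\le j}$, and let $J=(J_\alpha)$ be a variable standing for such a vector. We build vectors of polynomials $F_1,F_2,\dots$, where $F_j$ involves only the $J_\alpha$ with $|\alpha|\le j$. The first is the gradient, $F_1(J)=(J_{e_1},\dots,J_{e_N})$. Given $F_j$, let $\Lambda_j(J)$ be its Jacobian with respect to $(J_\alpha)_{1\le|\alpha|\le j}$, and set
\[
T_j(J)=(J_{\alpha+e_i})_{1\le|\alpha|\le j,\ 1\le i\le N},\qquad A_j(J)=\Lambda_j(J)T_j(J).
\]
By the chain rule, $A_j(\D^{j+1}f(x))$ is the Jacobian of $x\mapsto F_j(\D^jf(x))$. Let
\begin{equation}\label{eq:rank}
r_j=\operatorname{rank}A_j(\D^{j+1}f(x^*)).
\end{equation}
If $r_j=N$, stop. Otherwise, obtain $F_{j+1}$ by appending to $F_j$ all minors of order $r_j+1$ of the polynomial matrix $A_j$. The ranks are nondecreasing, and $F_j(\D^jf(x^*))=0$ at each stage.

We call the stopping index $k$ the \emph{depth} of the minimizer, and $(r_1,\dots,r_k)$ its \emph{type}. The polynomials depend on $f$ only through the type. Write $\Lambda,T,A$ for the values of $\Lambda_k,T_k,A_k$ at $\D^{k+1}f(x^*)$, and $A^+=(A\tr A)^{-1}A\tr$. Let $B$ consist of the columns of $A^+\Lambda$ with $|\alpha|=k$. Let $W\ne\{0\}$ be the kernel of $A_{k-1}(\D^kf(x^*))$, with $W=\R^N$ if $k=1$.

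\subsection{Main results}

Fix an integer $p\ge3$ and a compact convex set $\X$, both known to the algorithm. Norms are Euclidean. We assume:
\begin{itemize}
\item[\textbf{(A1)}] $f\in C^{p-1}(\R^N)$, and $\nabla^{p-1}f$ is differentiable at $x^*$.
\item[\textbf{(A2)}] $x^*$ is interior to $\X$, and $f(x)-f(x^*)\ge c\|x-x^*\|^q$ on $\X$ for some $c>0$ and some integer $2\le q\le p$.
\end{itemize}
The smoothness assumption of \cite{pbfm} implies (A1) with $p=4$. If $x^*$ is interior and is the unique minimizer on $\X$, then an invertible Hessian gives (A2) with $q=2$. If instead $f$ is real analytic, the \L ojasiewicz inequality gives (A2) for all large $p$. The algorithm knows neither $c$ nor $q$, and $f$ may have other local minima.

Below, \emph{coordinates} means a local $C^\infty$ coordinate system $w=(w_1,\dots,w_N)$ that vanishes at $x^*$.

\begin{lemma}[\textbf{Properties of the depth}]\label{lem:depth}
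Under (A1)--(A2):
\begin{itemize}
\item[(i)] the construction stops, and $k\le q-1$;
\item[(ii)] if $\phi$ is a local $C^\infty$ diffeomorphism with $\phi(x')=x^*$, then $f\circ\phi$ has at $x'$ the type that $f$ has at $x^*$;
\item[(iii)] if $\partial f/\partial w_N=O(\|w\|^\ell)$ in some coordinates, with $\ell\le p-1$, then $k\ge\ell$;
\item[(iv)] the range of $B$ contains $W$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:a}. Only the behaviour of $f$ near $x^*$ is used.
\end{proof}

\section{Deflated random directions SA (DRDSA)}\label{sec:alg}

The equation $F_k(\D^kf(x))=0$ is nonlinear in the derivatives, so substituting noisy estimates into it would create bias. We therefore treat the derivatives as extra unknowns and apply a stochastic Newton method to the system
\begin{equation}\label{eq:system}
\D^kf(x)-J=0,\qquad F_k(J)=0,
\end{equation}
in which the measurements enter linearly. A pilot supplies the type and the Newton matrix.

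\subsection{Derivative estimate}

Let $d$ be uniform on $[-1,1]^N$. For $|\alpha|\le p$, let $K_\alpha$ be the unique polynomial of degree at most $p$ such that
\[
\E[K_\alpha(d)Q(d)]=\partial^\alpha Q(0)\quad\text{for every polynomial $Q$ of degree at most $p$.}
\]
Weights of this kind go back to \cite{pt}. Iteration $n\ge2$ draws an independent copy $d_n$ of $d$, measures $y_n=f(x_n+\delta_nd_n)+\xi_n$, and forms
\begin{equation}\label{eq:est}
\widehat J_{n,\alpha}=\delta_n^{-|\alpha|}K_\alpha(d_n)\,(y_n-\bar f_n),\qquad 1\le|\alpha|\le k,\qquad \delta_n=\delta_0n^{-1/(2p)}.
\end{equation}
Here $\delta_0>0$ is arbitrary and $\bar f_n$ is the pilot's estimate of $f(x^*)$. Subtracting it does not change the mean, since $\E K_\alpha(d)=0$ for $\alpha\neq0$.

\subsection{Pilot and update rule}

Put $\rho_n=1/\lfloor\log_2n\rfloor$ and $\tau_n=\sqrt{\rho_n}$. The pilot runs before iteration $n$ whenever $n$ is a power of two, and its output is kept until the next run. It sets $m=\lceil n^{1/8}\rceil$ and clips its measurements to $[-m,m]$.
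\begin{enumerate}
\item \emph{Location.} Take an $m^{-1/N}$-net of $\X$ with $O(m)$ points and average $m^3$ measurements at each point. Let $z_n$ be a point with the smallest average.
\item \emph{Derivatives.} Take $m^3$ measurements $y$ at points $z_n+\rho_nd$, with independent $d$. For $|\alpha|\le p$, let $\bar J_{n,\alpha}$ be the average of $\rho_n^{-|\alpha|}K_\alpha(d)y$. Put $\bar f_n=\bar J_{n,0}$.
\item \emph{Type.} Run the construction of Section~\ref{sec:defl}, replacing \eqref{eq:rank} by the number of singular values of $A_j(\bar J_n)$ that exceed $\tau_n$. If it has not stopped by $j=p-1$, hold the iterate at $z_n$ until the next run.
\end{enumerate}
All runs up to iteration $n$ together take $O(\sqrt n)$ measurements.

In the algorithm, $k$ and $F_k$ refer to the estimated type. Let $\bar\Lambda_n,\bar T_n,\bar A_n$ be the values of $\Lambda_k,T_k,A_k$ at $\bar J_n$. The state $\theta_n=(x_n,J_n)$ is updated by
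\begin{align}
s_n&=-\bar A_n^+\big(F_k(J_n)+\bar\Lambda_n(\widehat J_n-J_n)\big),\label{eq:step}\\
\theta_{n+1}&=\Pi_{n+1}\Big(\theta_n+\frac1nG_n\Big),\qquad G_n=\big(s_n,\ \widehat J_n-J_n+\bar T_ns_n\big).\label{eq:update}
\end{align}
Here $\Pi_n$ is the projection onto the ball of radius $\tau_n$ centred at $(z_n,(\bar J_{n,\alpha})_{1\le|\alpha|\le k})$. The state starts at this centre, and is reset to it whenever the estimated type changes. If $k=1$, then $\bar T_n$ is a Hessian estimate, $\widehat J_n$ is a gradient estimate, and $s_n=-\bar T_n^{-1}\widehat J_n$, as in \eqref{eq:newton}.

\begin{remark}[\textbf{Avoiding the net}]\label{rem:net}
The net is there only because (A2) allows other local minima. Suppose that $(x-x^*)\tr\nabla f(x)\ge c\|x-x^*\|^q$ on $\X$, as holds for a convex $f$ satisfying (A2). Step 1 may then be replaced by the one-measurement gradient search of \cite{fkm}:
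\[
z^{(t+1)}=\operatorname{Proj}_{\X}\big(z^{(t)}-m^{-7/2}g^{(t)}\big),\qquad g^{(t)}=3\sqrt m\,d^{(t)}y^{(t)},\qquad 1\le t\le m^4.
\]
Here $z^{(1)}\in\X$, $y^{(t)}$ is a clipped measurement at $z^{(t)}+d^{(t)}/\sqrt m$, and $z_n$ is the average of $z^{(1)},\dots,z^{(m^4)}$. Theorems~\ref{thm:as} and~\ref{thm:clt} hold for this variant too.
\end{remark}

\subsection{Main results}

All measurements are taken in the compact convex set $\X'$ of points within distance $1+(1+\delta_0)\sqrt N$ of $\X$. We assume the following about the noise.
\begin{itemize}
\item[\textbf{(A3)}] A measurement at $X\in\X'$ returns $f(X)+\xi$. Conditionally on everything generated before it, including $X$, we have $\E\xi=0$, $\E\xi^2=\sigma^2(X)$ and $\E|\xi|^{2+\zeta}\le M$, for fixed $\zeta,M>0$. The function $\sigma^2(\cdot)$ is continuous at $x^*$, and $\sigma^2:=\sigma^2(x^*)>0$.
\end{itemize}
This allows the state-dependent noise used in the experiments of \cite{pbfm}. Unlike that paper, we need a known set $\X$, and we need each measurement, rather than each difference, to be unbiased. In return, we make no assumption about the behaviour of the iterates.

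Let $P$ be the Taylor polynomial of $f$ of degree $p$ at $x^*$, and put
\[
\omega(t)=\sup_{x\in\X',\ 0<\|x-x^*\|\le t}\frac{\|\nabla^{p-1}(f-P)(x)\|}{\|x-x^*\|},\qquad \omega_n=\omega(3\tau_n)+\tau_n .
\]
By (A1), $\omega$ is bounded and $\omega_n\to0$. Let $\F_n$ be generated by everything that precedes the draw of $d_n$. The letter $C$ denotes constants that do not depend on $n$.

\begin{lemma}[\textbf{Bias in the derivative estimate}]\label{lem:bias}
Assume (A1). Let $x+\delta[-1,1]^N\subset\X'$ and $t=\|x-x^*\|+\delta\sqrt N$. Then
\[
\Big|\delta^{-|\alpha|}\E[K_\alpha(d)f(x+\delta d)]-\partial^\alpha P(x)\Big|\le
\begin{cases}C\omega(t)\,t^{p-|\alpha|},&|\alpha|\le p-1,\\ C\omega(t)\,t/\delta,&|\alpha|=p.\end{cases}
\]
\end{lemma}
\begin{proof}
The estimate is exact for $P$, so it suffices to bound its value on $R=f-P$. The derivatives of $R$ of order at most $p-1$ vanish at $x^*$. Integrating along segments from $x^*$ gives $\|\nabla^jR\|\le C\omega(t)t^{p-j}$ on the cube, for $j\le p-1$. Take $j=\min(|\alpha|,p-1)$. The weight $K_\alpha$ annihilates the Taylor polynomial of $R$ at $x$ of degree $j-1$ (taken to be zero if $j=0$). What remains of $R$ is at most $C\delta^j\omega(t)t^{p-j}$ on the cube.
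\end{proof}

\begin{lemma}[\textbf{Accuracy of the pilot}]\label{lem:pilot}
Assume (A1)--(A3). For $n\ge n_0$ there are events $\Ev_n\in\F_n$ with $\mathbb P(\Ev_n^c)\le Cn^{-3}$ on which the estimated type is correct, $\|z_n-x^*\|\le\rho_n$, and
\[
|\bar J_{n,\alpha}-\partial^\alpha f(x^*)|\le\begin{cases}C\rho_n,&|\alpha|\le p-1,\\ C\omega_n,&|\alpha|=p.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:b}.
\end{proof}

\begin{theorem}[\textbf{Strong convergence}]\label{thm:as}
Assume (A1)--(A3). Almost surely, the estimated type is eventually correct, $x_n\to x^*$, and $\bar J_{n,\alpha}\to\partial^\alpha f(x^*)$ for $|\alpha|\le p$. In particular, the Hessian estimate converges.
\end{theorem}
\begin{proof}
By the Borel--Cantelli lemma, $\Ev_n$ holds for all large $n$ almost surely. On $\Ev_n$ we have $\|x_n-x^*\|\le\tau_n+\rho_n$, and Lemma~\ref{lem:pilot} gives the other claims.
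\end{proof}

Our main result is the following. Let $\Gamma=(\E[K_\alpha(d)K_\beta(d)])_{|\alpha|=|\beta|=k}$.

\begin{theorem}[\textbf{Asymptotic normality}]\label{thm:clt}
Assume (A1)--(A3), and let $k\le q-1$ be the depth of $x^*$. Then $\E\|x_n-x^*\|^2=O(n^{-(p-k)/p})$, and
\[
n^{(p-k)/(2p)}(x_n-x^*)\xrightarrow{\ dist\ }\mathcal N(0,\Omega),\qquad
\Omega=\frac{p\,\sigma^2}{(p+k)\,\delta_0^{2k}}\,B\Gamma B\tr .
\]
The range of $\Omega$ contains $W$, so $\Omega\neq0$.
\end{theorem}
\begin{proof}
We show that the mean of $G_n$ is, to first order, minus the error in $\theta_n$, and then compare the recursion with a martingale average. The details are in Appendix~\ref{app:b}.
\end{proof}

\subsection{(Asymptotic) convergence rates}

\subsubsection*{Comparing DRDSA with 2RDSA}
Let $p=4$, as in \cite{pbfm}. If the Hessian is invertible, the mean square error after $n$ measurements is $O(n^{-3/4})$. For 2RDSA and 2SPSA the asymptotic mean square error is of order $n^{-2/3}$, so the ratio tends to zero on every instance. The exponent $3/4$ was already known for first-order schemes \cite{pt,dippon}. If the Hessian is singular and the growth is quartic, those results do not apply, while Theorem~\ref{thm:clt} still gives a Gaussian limit.

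\subsubsection*{Comparing DRDSA with gradient-based rates}
Let $p>q\ge4$. The exponent in Theorem~\ref{thm:clt} satisfies
\[
\frac{p-k}{2p}\ge\frac{p-q+1}{2p}\ge\frac1{q+1}>\frac1{2(q-1)},
\]
so it exceeds both other entries in the last column of Table~\ref{tab}. The depth does not depend on $p$. Hence, for every real analytic $f$ whose minimizer on $\X$ is unique and interior, and every $\nu>0$, DRDSA with a large enough $p$ has root mean square error $O(n^{-1/2+\nu})$.

\subsubsection*{Comparing DRDSA with all algorithms}
Let $f_0\in C^p(\R^N)$ satisfy (A2) with constants $c$ and $q$, and have depth $k$. Let $\mathcal C_\epsilon(f_0)$ be the set of $f\in C^p(\R^N)$ that satisfy $\|f-f_0\|_{C^p(\X')}\le\epsilon$, satisfy (A2) with constants $c/2$ and $q$ at their own minimizer $x^*(f)$, and have the same type as $f_0$. The lower bound uses one more condition:
\begin{itemize}
\item[\textbf{(A4)}] In some coordinates, $\partial f_0/\partial w_N=O(\|w\|^k)$.
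\end{itemize}

\begin{proposition}\label{prop:a4}
Condition (A4) holds in each of the following cases:
\begin{itemize}
\item[(a)] $\nabla^2f_0(x^*)$ has nullity at most two, and hence whenever $N\le2$;
\item[(b)] $f_0(x)-f_0(x^*)\le C\|x-x^*\|^q$ near $x^*$;
\item[(c)] $f_0=f_0(x^*)+\sum_iw_i^{q_i}$ in some coordinates, with even exponents $q_i\ge2$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:a}.
\end{proof}

\begin{theorem}[\textbf{Local minimax rate}]\label{thm:opt}
Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$. For every small enough $\epsilon>0$, DRDSA satisfies
\[
\limsup_{n\to\infty}\ n^{(p-k)/p}\sup_{f\in\mathcal C_\epsilon(f_0)}\E\|x_n-x^*(f)\|^2<\infty .
\]
If (A4) holds, then for every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ n^{(p-k)/p}\inf_{\hat x}\sup_{f\in\mathcal C_\epsilon(f_0)}\E\|\hat x-x^*(f)\|^2>0 .
\]
The infimum is over all randomized sequential algorithms that take $n$ measurements anywhere in $\R^N$.
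\end{theorem}
\begin{proof}
See Appendix~\ref{app:b}.
\end{proof}

\begin{remark}[\textbf{Uniformity across types is impossible}]\label{rem:types}
Let $N=1$ and $f_0=x^q$, with $q\ge4$ even. Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $h=n^{-1/(2p)}$ and $f_1=x^q-\kappa h^{p-1}x\chi(x/h)$, with $\kappa>0$ small. Then $\|f_1-f_0\|_{C^p}\le C\kappa$ and $\|f_1-f_0\|_\infty\le\kappa n^{-1/2}$. The minimizer of $f_1$ is $(\kappa h^{p-1}/q)^{1/(q-1)}$, and it has depth one. The testing argument for Theorem~\ref{thm:opt} shows that no algorithm has an exponent above $(p-1)/(2p(q-1))$ on both functions. Our gain thus holds for each fixed objective, which is the sense of the theorem in \cite{pbfm}, and locally uniformly within each type.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples are calculations; we report no simulations.

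\paragraph{Quartic minimum.}
Let $N=1$ and $f=a(x-x^*)^4$ with $a>0$. The type is $(0,0,1)$ and the deflated equations are $f'=f''=f'''=0$, so $B=1/(24a)$. For $p=4$ we have $K_3(d)=\frac{105}2(5d^3-3d)$ and $\Gamma=1575$. Hence
\[
n^{1/8}(x_n-x^*)\xrightarrow{\ dist\ }\mathcal N\Big(0,\frac{25\sigma^2}{16a^2\delta_0^6}\Big).
\]
For $p=12$ the exponent is $3/8$, against $11/72$ for the root of an estimated gradient.

\paragraph{Curved valley.}
Let $f=(x_2-x_1^2)^2+x_1^6$. Along every line through the origin, $f$ vanishes to order at most four, but the valley $x_2=x_1^2$ determines the depth. With $w=(x_2-x_1^2,x_1)$, parts (i) and (iii) of Lemma~\ref{lem:depth} give $k=5$. For $p=12$ the exponent is $7/24$, against $11/120$.

\paragraph{Depth below $q-1$.}
Let $f=x_1^4+x_1^2x_2^4+x_2^8$, so that $q=8$. The derivatives of orders one to three generate the ideal $(x_1,x_2^3)$. Two more stages give $(x_1,x_2^2)$ and $(x_1,x_2)$. The type is $(0,0,1,1,2)$ and $k=5$. For $p=12$ the exponent is again $7/24$, now against $11/168$. Thus the rate is governed by the depth, and the order of growth only bounds it.

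\section{Conclusions}\label{sec:concl}

Asymptotic normality of a Newton RDSA scheme does not require an invertible Hessian. Any minimum of order at most $p$ can be located with a Gaussian limit, and the exponent falls short of $1/2$ by only $k/(2p)$.

Two questions remain. First, we have proved optimality only under (A4), which leaves some objectives with nullity three or more unresolved. Second, the guarantees are asymptotic and count only measurements. The pilot estimates $\binom{N+p}{p}$ quantities, its thresholds decrease slowly, and the number of minors grows quickly with $k$. The more economical deflation of \cite{lvz} may lead to a cheaper scheme.

\appendix
\section{Proofs for the deflated equations}\label{app:a}

The ranks $r_1,\dots,r_{p-1}$ depend only on the derivatives of order at most $p$ at $x^*$. We may therefore compute them from $P$, or from any smooth function with the same Taylor polynomial. By (A1),
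\begin{equation}\label{eq:peano}
f-P=o(\|x-x^*\|^p),\qquad\nabla(f-P)=o(\|x-x^*\|^{p-1}).
\end{equation}
The ideals and adapted coordinates below are classical tools \cite{boardman,mather}. We prove the facts about them that we need.

\subsection*{Proof of Lemma~\ref{lem:depth}}

\emph{Part (ii).} Work in the ring of $C^\infty$ germs at $x^*$. For an ideal $I$, let $\Delta_rI$ be generated by $I$ and the coefficients of all forms $d\varphi_0\wedge\dots\wedge d\varphi_r$ with $\varphi_i\in I$. By the product rule, it suffices to take the $\varphi_i$ from a generating set. By the chain rule, the coefficients may be taken in any coordinates.

Let $I_j$ be generated by the entries of $x\mapsto F_j(\D^jP(x))$. Then $I_1$ is generated by the coefficients of $dP$, and $I_{j+1}=\Delta_{r_j}I_j$. Every element of $I_j$ vanishes at $x^*$, so $r_j=\dim\{d\varphi(x^*):\varphi\in I_j\}$. This description does not refer to coordinates, which proves (ii).

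\emph{Part (i).} Set $r_0=0$ and suppose that $r_m<N$. Call coordinates \emph{adapted} up to $m$ if $w_1,\dots,w_{r_j}\in I_j$ for all $j\le m$. Such coordinates exist: choose bases of the increasing spaces $\{d\varphi(x^*):\varphi\in I_j\}$ in turn, and complete them with affine functions. In the rest of this proof, $\partial_i$ means $\partial/\partial w_i$.

If $\varphi\in I_j$, $j\le m$ and $i>r_j$, then $\partial_i\varphi$ is a coefficient of $dw_1\wedge\dots\wedge dw_{r_j}\wedge d\varphi$, and so lies in $I_{j+1}$. Call $(i_1,\dots,i_l)$ \emph{admissible} if $i_j>r_{j-1}$ for each $j$. By induction, $\partial_{i_l}\cdots\partial_{i_1}P\in I_l$ for admissible sequences. Therefore
\begin{equation}\label{eq:adm}
\partial_{i_l}\cdots\partial_{i_1}P(x^*)=0\quad\text{for admissible sequences with }1\le l\le m+1 .
\end{equation}
Taking every $i_j=N$ shows that $P-P(x^*)=O(|w_N|^{m+2})$ on the $w_N$-axis. If $r_{q-1}<N$, this and \eqref{eq:peano} give $f-f(x^*)=o(|w_N|^q)$ on that axis, contrary to (A2). This proves (i).

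\emph{Part (iii).} Take any coordinates. Let $\phi_t$ be translation by $t$ in $w_i$, and let $v_i=\partial x/\partial w_i$ at $x^*$. By (ii),
\[
F_k\big(\D^k(P\circ\phi_t)(\phi_{-t}(x^*))\big)=0
\]
for small $t$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:ident}
\Lambda\,\D^k(\partial_iP)(x^*)=\Lambda Tv_i=Av_i .
\end{equation}
If $\partial_Nf=O(\|w\|^\ell)$ with $k<\ell\le p-1$, then $\partial_NP=O(\|w\|^{k+1})$ by \eqref{eq:peano}. The left side of \eqref{eq:ident} then vanishes for $i=N$, which is impossible because $A$ is injective. This proves (iii).

\emph{Part (iv).} Use coordinates adapted up to $k-1$. Let $\mathcal L$ be the linear space of germs $\psi$ whose admissible derivatives of orders $1,\dots,k$ vanish at $x^*$. We claim that $F_k(\D^k\psi(x^*))=0$ for $\psi\in\mathcal L$.

For $1\le j\le k$, let $\mathfrak a_j$ be the set of germs $\varphi$ such that $\varphi(x^*)=0$ and
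\[
\partial_{i_l}\cdots\partial_{i_{j+1}}\varphi(x^*)=0\quad\text{whenever $j<l\le k$ and $i_s>r_{s-1}$ for $j<s\le l$.}
\]
The ranks are nondecreasing, so these index constraints survive if we delete indices and move the others to earlier positions. Hence $\mathfrak a_j$ is an ideal, by the Leibniz rule, and $\mathfrak a_j\subset\mathfrak a_{j+1}$. Also $\partial_i\mathfrak a_j\subset\mathfrak a_{j+1}$ for $i>r_j$. A Jacobian minor of order $r_j+1$ must use a column $i>r_j$, so $\Delta_{r_j}\mathfrak a_j\subset\mathfrak a_{j+1}$. For $\psi\in\mathcal L$, the first derivatives of $\psi$ lie in $\mathfrak a_1$. By induction the entries of $F_k(\D^k\psi(\cdot))$ lie in $\mathfrak a_k$, which proves the claim.

By \eqref{eq:adm}, $P\in\mathcal L$. Applying the claim to $P+t\psi$ and differentiating in $t$ gives $\Lambda\D^k\psi(x^*)=0$ for all $\psi\in\mathcal L$.

Now fix $i>r_{k-1}$, and let $Q$ be the homogeneous part of degree $k$ in the Taylor expansion of $\partial_iP$ in $w$. By \eqref{eq:adm}, the admissible derivatives of $\partial_iP$ of order below $k$ vanish at $x^*$, so $\partial_iP-Q\in\mathcal L$. Then \eqref{eq:ident} gives $v_i=A^+\Lambda\D^kQ(x^*)$. Since $Q=O(\|x-x^*\|^k)$, only the entries of $\D^kQ(x^*)$ with $|\alpha|=k$ can be nonzero. So $v_i$ is in the range of $B$. The vectors $v_i$ with $i>r_{k-1}$ span $W$. \qed

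\subsection*{Proof of Proposition~\ref{prop:a4}}

Here $P$ is the Taylor polynomial of $f_0$. In case (b), its terms of orders $1,\dots,q-1$ vanish. So $\nabla f_0=O(\|x-x^*\|^{q-1})$, and $k\le q-1$ gives (A4). In case (c), let $q_N$ be the largest exponent, so that $q_N\le q$. Then $\partial f_0/\partial w_N=O(\|w\|^{q_N-1})$, and $k\le q_N-1$ by Lemma~\ref{lem:depth}(i).

For case (a) we use two standard results \cite{bl}.
\begin{itemize}
\item \emph{Splitting lemma.} A smooth germ with zero gradient and a positive semidefinite Hessian of rank $r$ equals, in suitable coordinates, a constant plus $w_1^2+\dots+w_r^2+g(w_{r+1},\dots,w_N)$, where $g=O(\|w\|^3)$.
\item \emph{Versal unfolding of $s^a$.} Let $g(s,t)$ be smooth, with $g(s,0)=bs^a+O(s^{a+1})$, $b>0$ and $a\ge3$. After a change of coordinates that fixes the origin and the variable $t$, we have $g=s^a+\sum_{i=0}^{a-2}c_i(t)s^i$, with smooth $c_i$ vanishing at $0$.
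\end{itemize}
Nullity zero gives $k=1$, and (A4) is immediate. Otherwise apply the splitting lemma to $P$, and let $a$ be the order of vanishing of $g$. By (A2) and \eqref{eq:peano}, $a\le q$ and the leading form of $g$ is nonnegative. If the nullity is one, then $f_0$ grows locally at order $a$. So $k\le a-1$, while $\partial f_0/\partial w_N=O(\|w\|^{a-1})$.

Let the nullity be two, and write $(s,t)=(w_{N-1},w_N)$. After a linear change of $(s,t)$, the second result applies to $g$. Put $\ell=\min_i(i+\operatorname{ord}c_i)-1$, where $\operatorname{ord}$ is the order of vanishing at $0$. Then $a-1\le\ell\le\operatorname{ord}c_0-1\le q-1$, and $\partial f_0/\partial t=O(\|w\|^\ell)$. It remains to show that $k\le\ell$.

By induction on $j\le a-1$, the ideal $I_j$ is generated by $w_1,\dots,w_{N-2}$ and the derivatives of $g$ of orders $1,\dots,j$, and $r_j=N-2$ for $j\le a-2$. In particular, $\partial_s^{a-1}g=a!\,s$ lies in $I_{a-1}$. Suppose that $k>\ell$. Then $r_j=N-1$ for $a-1\le j\le\ell$, so our coordinates are adapted up to $\ell$. Take an index $i$ that attains the minimum defining $\ell$. Differentiating $i$ times in $s$ and then $\ell+1-i$ times in $t$ is admissible. The resulting derivative of $P$ at $x^*$ is $i!\,c_i^{(\ell+1-i)}(0)\ne0$, contrary to \eqref{eq:adm}. \qed

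\section{Proofs for DRDSA}\label{app:b}

To obtain the upper bound of Theorem~\ref{thm:opt} along the way, we let $f$ either be fixed or range over $\mathcal C_\epsilon(f_0)$. In the second case, $c\|x^*(f)-x^*(f_0)\|^q\le2\epsilon$. For small $\epsilon$, the vector $\D^pf(x^*(f))$ is therefore close to the corresponding vector for $f_0$. The ranks are the same, so the nonzero singular values of $A_1,\dots,A_k$ at $x^*(f)$ are bounded away from zero. Also $\omega(t)\le C\epsilon+o(1)$ as $t\to0$, uniformly in $f$.

In both cases, then, $\omega_n$ is below any prescribed constant once $\epsilon$ is small and $n_0$ is large. Up to the end of Step 2 below, the constants $C$ are uniform in $f$ and in small $\epsilon$, and $n_0$ is uniform in $f$.

\subsection*{Proof of Lemma~\ref{lem:pilot}}

Clipping changes the conditional mean of a measurement $y$ by at most $\E y^2/m\le C/m$. By Azuma's inequality, an average of $m^3$ martingale differences bounded by $Cm$ exceeds $m^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt m/C}$. Apply this to the $O(m)$ centred averages in steps 1 and 2, before multiplication by $\rho_n^{-|\alpha|}$. Let $\Ev_n$ be the event that none of them exceeds $m^{-1/4}$ in the latest pilot run. Since $m\ge(n/2)^{1/8}$, we have $\mathbb P(\Ev_n^c)\le Cn^{-3}$.

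\emph{Location.} On $\Ev_n$ we have $f(z_n)-f(x^*)\le C(m^{-1/N}+m^{-1/4})$. By (A2), $\|z_n-x^*\|$ is at most a negative power of $n$, and so at most $\rho_n$ for large $n$.

For the variant in Remark~\ref{rem:net}, $\|g^{(t)}\|\le Cm^{3/2}$, and the conditional mean of $g^{(t)}$ is $\nabla f(z^{(t)})+O(m^{-1/2})$. Expanding $\|z^{(t+1)}-x^*\|^2$ and telescoping gives
\[
m^{-4}\sum_t(z^{(t)}-x^*)\tr g^{(t)}\le Cm^{-1/2}.
\]
By Azuma's inequality, $m^{-4}\sum_t\|z^{(t)}-x^*\|^q\le Cm^{-1/4}$ outside an event of probability $2e^{-\sqrt m/C}$, which we remove from $\Ev_n$. Jensen's inequality gives the same conclusion for $z_n$.

\emph{Derivatives.} Apply Lemma~\ref{lem:bias} with $x=z_n$ and $\delta=\rho_n$, so that $t\le(1+\sqrt N)\rho_n\le3\tau_n$ for large $n$. Sampling and clipping add at most $C\rho_n^{-p}m^{-1/4}\le\rho_n$. Finally, $|\partial^\alpha P(z_n)-\partial^\alpha f(x^*)|\le C\rho_n$. These give the stated bounds.

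\emph{Type.} Suppose that $r_1,\dots,r_{j-1}$ have been found correctly, so the pilot uses the right polynomial matrix $A_j$. If $j<k$, this matrix involves derivatives of order at most $k\le p-1$. Its singular values at $\bar J_n$ are then within $C\rho_n=o(\tau_n)$ of the true ones, and exactly $r_j$ of them exceed $\tau_n$. If $j=k$, they are within $C\omega_n$ of the true ones, all of which are positive. So all $N$ exceed $\tau_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:clt}}

Let $J^*=\D^kf(x^*)$, $\theta^*=(x^*,J^*)$ and $\gamma_n=n^{-(p-k)/(2p)}$. Then $\delta_n^{p-k}\le C\gamma_n$ and $\delta_n^{-2k}\le Cn\gamma_n^2$. For $n\ge n_0$, define on $\Ev_n$
\[
u_n=\theta_n-\theta^*,\qquad\beta_n=\E[G_n\mid\F_n]+u_n,\qquad\eta_n=G_n-\E[G_n\mid\F_n],
\]
and set all three to zero off $\Ev_n$. On $\Ev_n$ the centre of the projection ball is within $C\rho_n=o(\tau_n)$ of $\theta^*$. So the ball contains $\theta^*$, and $\|u_n\|\le2\tau_n$.

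\emph{Step 1: mean and noise of the update.} Work on $\Ev_n$ and write $u_n=(a,b)$. Let $\approx$ denote equality up to an error of norm at most $C\omega_n(\|u_n\|+\gamma_n)$. Apply Lemma~\ref{lem:bias} with $t=\|a\|+\delta_n\sqrt N\le3\tau_n\le1$. Since $p-k\ge1$, for $|\alpha|\le k$ we have
\[
t^{p-|\alpha|}\le t^{p-k}\le C(\|u_n\|+\gamma_n).
\]
Terms of order $\|u_n\|^2\le2\tau_n\|u_n\|$ are also $\approx0$. As $F_k(J^*)=0$, it follows that
\[
\E[\widehat J_n-J_n\mid\F_n]\approx\D^kP(x_n)-J_n\approx Ta-b,\qquad F_k(J_n)\approx\Lambda b .
\]
By Lemma~\ref{lem:pilot}, the matrices $\bar\Lambda_n,\bar T_n,\bar A_n^+$ are within $C\omega_n$ of $\Lambda,T,A^+$. Hence
\[
\E[s_n\mid\F_n]\approx-A^+\big(\Lambda b+\Lambda(Ta-b)\big)=-a .
\]
The second component of $\E[G_n\mid\F_n]$ is $\approx(Ta-b)-Ta=-b$. Thus
\begin{equation}\label{eq:beta}
\|\beta_n\|\le C\omega_n(\|u_n\|+\gamma_n).
\end{equation}
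The vector $\eta_n$ is a bounded $\F_n$-measurable linear map applied to $\widehat J_n-\E[\widehat J_n\mid\F_n]$. By (A3),
\begin{equation}\label{eq:eta}
\E[\|\eta_n\|^{2+\zeta}\mid\F_n]\le C\delta_n^{-k(2+\zeta)},\qquad\E\|\eta_n\|^2\le Cn\gamma_n^2 .
\end{equation}

\emph{Step 2: mean square error.} On $\Ev_n\cap\Ev_{n+1}$ there is no reset, and the projection does not increase the distance to $\theta^*$. Therefore, everywhere,
\[
\|u_{n+1}\|^2\le\Big\|\Big(1-\frac1n\Big)u_n+\frac{\beta_n+\eta_n}n\Big\|^2+4\cdot\mathbf 1_{\Ev_n^c}.
\]
We may assume that $n\ge3$ and that $C\omega_n\le1/4$ in \eqref{eq:beta}. Then
\[
\Big\|\Big(1-\frac1n\Big)u_n+\frac{\beta_n}n\Big\|^2\le\Big(\Big(1-\frac3{4n}\Big)\|u_n\|+\frac{\gamma_n}{4n}\Big)^2\le\Big(1-\frac1n\Big)\|u_n\|^2+\frac{\gamma_n^2}n .
\]
Since $\eta_n$ is a martingale difference, \eqref{eq:eta} and Lemma~\ref{lem:pilot} give
\[
n\,\E\|u_{n+1}\|^2\le(n-1)\,\E\|u_n\|^2+C\gamma_n^2 .
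\]
As $\gamma_n^2=n^{-1+k/p}$, summation yields $\E\|u_n\|^2\le C\gamma_n^2$ for large $n$. The iterates lie in $\X'$, so
\[
\E\|x_n-x^*\|^2\le\E\|u_n\|^2+C\,\mathbb P(\Ev_n^c)\le C\gamma_n^2 .
\]
This proves the first claim of Theorem~\ref{thm:clt} and the upper bound of Theorem~\ref{thm:opt}.

\emph{Step 3: reduction to a martingale.} From now on $f$ is fixed, so $\omega_n\to0$. Put $\bar u_{n+1}=n^{-1}\sum_{j=n_0}^n\eta_j$ and $\nu=1/(4p)$. By \eqref{eq:eta}, $\sum_jj^{2\nu-2}\E\|\eta_j\|^2<\infty$. Martingale convergence and Kronecker's lemma give $\bar u_n=o(n^{-\nu})$ almost surely.

So, almost surely and for all large $n$, the event $\Ev_n\cap\Ev_{n+1}$ holds and $\Pi_{n+1}$ fixes $\theta^*+\bar u_{n+1}$. The projection is nonexpansive and $\bar u_{n+1}=(1-1/n)\bar u_n+\eta_n/n$. For such $n$,
\[
n\|u_{n+1}-\bar u_{n+1}\|\le(n-1)\|u_n-\bar u_n\|+\|\beta_n\| .
\]
Hence $n\|u_{n+1}-\bar u_{n+1}\|\le Z+\sum_{j=n_0}^n\|\beta_j\|$, with $Z$ finite almost surely. By \eqref{eq:beta} and Step 2, $\E\|\beta_j\|=o(\gamma_j)$. Since $\sum_{j\le n}\gamma_j\le2n\gamma_n$ and $n\gamma_n\to\infty$, we conclude that $(u_n-\bar u_n)/\gamma_n\to0$ in probability.

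\emph{Step 4: the limit law.} On $\Ev_n$, the $x$-component of $\eta_n$ is
\[
\eta_n^x=-\bar A_n^+\bar\Lambda_n\big(\widehat J_n-\E[\widehat J_n\mid\F_n]\big),
\]
and $y_n-\bar f_n=\xi_n+O(\tau_n)$. By \eqref{eq:est} and (A3), the conditional covariance of $\delta_n^k\widehat J_n$ tends almost surely to $\sigma^2\Gamma$ on the block $|\alpha|=|\beta|=k$, and to zero elsewhere. Thus $\delta_n^{2k}\E[\eta_n^x(\eta_n^x)\tr\mid\F_n]\to\sigma^2B\Gamma B\tr$. Since
\[
\sum_{j\le n}\delta_j^{-2k}\sim\frac{p}{(p+k)\delta_0^{2k}}\,(n\gamma_n)^2,
\]
the sum of the conditional covariances, divided by $(n\gamma_n)^2$, tends to $\Omega$ almost surely. By \eqref{eq:eta},
\[
(n\gamma_n)^{-2-\zeta}\sum_{j\le n}\E\|\eta_j\|^{2+\zeta}=O(n^{-\zeta/2}).
\]
These are the variance and Lyapunov conditions of the martingale central limit theorem \cite[Corollary 3.1]{hh}. Applying it to each linear functional gives $(n\gamma_n)^{-1}\sum_{j\le n}\eta^x_j\to\mathcal N(0,\Omega)$ in distribution, and Step 3 transfers this limit to $(x_n-x^*)/\gamma_n$.

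Finally, the $K_\alpha$ are linearly independent, so $\Gamma$ is positive definite. Thus $\Omega$ has the same range as $B$, which contains $W$ by Lemma~\ref{lem:depth}(iv). \qed

\subsection*{Proof of Theorem~\ref{thm:opt}}

Only the lower bound remains. We move the minimizer by a diffeomorphism, which preserves the type. Use the coordinates of (A4). Let $\chi$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For a small $\kappa>0$, put
\[
h=n^{-1/(2p)},\qquad\phi(w)=w-\kappa h^{p-k}\chi(w/h)e_N,\qquad f_1=f_0\circ\phi ,
\]
where $\phi$ is the identity outside $\{\|w\|<h\}$.

Since $p-k\ge1$, the derivative of $\phi$ is $I+O(\kappa)$, in the original coordinates as well. For small $\kappa$ and large $n$, $\phi$ is therefore a diffeomorphism that maps $\X$ onto itself. The function $f_1$ satisfies (A2) with constant $c(1-C\kappa)^q\ge c/2$, and its minimizer is at $w=\kappa h^{p-k}e_N$. It has the type of $f_0$ by Lemma~\ref{lem:depth}(ii).

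To bound $f_1-f_0$, write $f_0=Q_0+Q_1+R$. Here $Q_0+Q_1$ is the Taylor polynomial of degree $p$ in $w$, and $Q_1$ collects the monomials that involve $w_N$. By (A4), these have degree at least $k+1$. In the variable $v=w/h$, the map $\phi$ becomes $v\mapsto v-\kappa h^{p-k-1}\chi(v)e_N$, which is bounded in $C^p$ on the unit ball. On that ball:
\begin{itemize}
\item $Q_0\circ\phi=Q_0$.
\item The polynomial $h^{-k-1}Q_1(hv)$ has bounded coefficients, so $h^{-p}(Q_1\circ\phi-Q_1)(hv)$ is $O(\kappa)$ in $C^p$.
\item Since $f_0\in C^p$, both $h^{-p}R(hv)$ and $h^{-p}(R\circ\phi)(hv)$ tend to zero in $C^p$.
\end{itemize}
Returning to the original variables gives
\[
\|f_1-f_0\|_{C^p}\le C\kappa+o(1),\qquad\|f_1-f_0\|_\infty\le(C\kappa+o(1))\,n^{-1/2}.
\]
So $f_1\in\mathcal C_\epsilon(f_0)$ for a fixed small $\kappa$ and all large $n$.

For any algorithm, the chain rule bounds the Kullback--Leibler divergence between the laws of its history under $f_0$ and $f_1$ by $n\|f_1-f_0\|_\infty^2/(2\sigma^2)$. This is at most $1/2$ for small $\kappa$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, under one of the two functions, the output is at distance at least $\frac12\|x^*(f_1)-x^*(f_0)\|$ from the minimizer with probability at least $1/4$. Since $\|x^*(f_1)-x^*(f_0)\|\ge\kappa n^{-(p-k)/(2p)}/C$, the lower bound follows. \qed

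\end{document}
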